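\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ump}{\textsc{Ump}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Unconfused Max-Affine Regression:\\ Polynomial Time under Every Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a maximum of $k$ affine functions on $\R^d$ from responses corrupted by additive noise. Existing polynomial-time methods need a special covariate distribution or a warm start, while existing distribution-free methods take time exponential in the dimension or in the inverse accuracy $1/\eps$. We show that, for every fixed $k$, time polynomial in $d$ and $1/\eps$ suffices under every covariate distribution. Our algorithm, \ump\ (for Unconfused Moment Perceptron), treats the value of the function as a class and the noise as a confusion matrix acting on the powers of that value. It inverts this matrix inside a multiclass Perceptron update, as Louche and Ralaivola did for label noise. On the unit ball, with Gaussian noise or known noise moments, it runs in time $d\,(k/\eps)^{O(k)}$, and we show that an exponent linear in $k$ is necessary in the statistical query model. The time stays polynomial when the noise law is unknown, and when the covariates and parameters have arbitrarily large norms. It follows that convex ReLU networks of fixed size, such as sums of a fixed number of ReLUs, are learnable in polynomial time under every input distribution.
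\end{abstract}

\section{Introduction}

\paragraph{Context.}
In \emph{max-affine regression}, one observes independent copies of a pair $(X,Y)\in\R^d\times\R$ with
\[
Y=f(X)+\xi,\qquad f(x)\doteq\max_{1\le q\le k}\ip{w_q}{x},
\]
where $\xi$ is noise and intercepts are absorbed in a constant coordinate of $x$. The index that attains the maximum is hidden. This is the basic parametric model of convex regression \citep{mb09}, and it contains real phase retrieval and sums of rectified linear units (ReLUs). We address the following question.
\begin{quote}
\emph{For fixed $k$, can $f$ be predicted with mean squared error $\eps$ in time polynomial in $d$ and $1/\eps$, whatever the distribution of $X$?}
\end{quote}

The answer is yes for a single ReLU \citep{kkks11}. For Gaussian $X$, much more is known. \citet{gpgr22} recover the parameters in polynomial time for fixed $k$, \citet{zhou26} makes the dependence on $k$ polynomial too, and \citet{ddwz26} learn positive combinations of ReLUs in fully polynomial time. For wider families of designs, the available guarantees require a good starting point \citep{gpgr20,kl26}. For an arbitrary distribution on the unit ball, the best algorithms we know of approximate $f$ by a polynomial, and their cost is exponential in a power of $1/\eps$ \citep{gkkt17,gk19}. For a network of $r$ ReLUs it is $2^{O(\sqrt r/\eps)}\mathrm{poly}(d)$. \citet{gkkt17}, whose method also tolerates adversarial labels, ask whether this dependence on $\eps$ can be improved. If the output must be a network of the same size, then Gap-ETH rules out time $2^{o(1/\eps)}\mathrm{poly}(d)$ already for two ReLUs and no noise \citep{gkmr21}. To our knowledge the question above has remained open, even for $k=3$.

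Our solution comes from classification. \citet{lr13} learn a multiclass linear classifier from labels that have passed through a known invertible confusion matrix. Building on \citet{byl94} and \citet{bfkv98}, they exploit the fact that the update of an additive multiclass algorithm \citep{cs03} is linear in the encoding of the true label. Applying the inverse confusion matrix therefore gives updates that are correct on average, and a Block--Novikoff argument proves convergence. We show that max-affine regression has the same structure, provided that the classes are taken to be the possible \emph{values} of $f$, and that a value is encoded by its first $2k$ powers.

Two other earlier ideas play a part. The polynomial $\prod_q(z-\ip{w_q}{x})$, which vanishes on the graph of $f$, underlies the algebraic identification of switched systems \citep{vsms03}, and \citet{hld19} correct its empirical moments for additive noise. That approach needs the data to determine the polynomial. The representation of a function as the minimizer of a polynomial in an extra variable is studied by \citet{mpwhl21} and \citet{hkl23}. The next example shows why finding a vanishing polynomial is not enough in our setting.

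\begin{example}\label{ex:dnf}
Let $x\in\{0,1\}^d$, let $T_1,\dots,T_{k-1}\subseteq\{1,\dots,d\}$, and let $f(x)$ be the maximum of $0$ and the numbers $1-|T_q|+\sum_{i\in T_q}x_i$. Then $f$ is a monotone DNF formula with $k-1$ terms. The polynomial $z(z-1)$ vanishes on its graph, yet says nothing about which value $f$ takes at a given point.
\end{example}

\paragraph{Contributions.}
We answer the question positively for every fixed $k$. On the unit ball, the number of examples is independent of $d$ and the running time is linear in $d$ (Theorem~\ref{thm:ball}). The underlying error bound holds even when an adversary chooses the covariates online. We then remove all norm conditions on the covariates and parameters, keeping only a bound on $|f(X)|$ that fixes the unit of error (Theorem~\ref{thm:free}). Neither result requires knowledge of the noise law. Finally, we show that the exponent must grow linearly with $k$ for statistical query algorithms, and for all algorithms unless sparse noisy parities can be learned much faster than is known (Theorem~\ref{thm:lower}).

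\paragraph{Organization of the paper.}
Section~\ref{sec:setting} describes the model and its confusion matrix. Section~\ref{sec:ump} introduces and analyzes \ump, and Section~\ref{sec:free} removes the norm conditions. Applications and the lower bound are in Section~\ref{sec:cons}.

\section{Setting and Problem}\label{sec:setting}

\subsection{Noisy Responses with an Underlying Max-Affine Function}

We write $\mu$ for the law of $X$, and $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The first two assumptions below are in force throughout. The third, which implies the second, is used only where stated.

\begin{assumption}[Additive noise]\label{a:noise}
The noise $\xi$ is independent of $X$, $\E\xi=0$, and $\E|\xi|^{4k}\le\sigma^{4k}$ for a known integer $\sigma\ge1$.
\end{assumption}

\begin{assumption}[Scale]\label{a:scale}
Almost surely, $|f(X)|\le1$.
\end{assumption}

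\begin{assumption}[Bounded norms]\label{a:ball}
Almost surely $\|X\|\le1$, and $\|w_q\|\le1$ for all $q$.
\end{assumption}

Encode a real number $z$ by the vector
\[
\psi(z)\doteq(1,z,z^2,\dots,z^{2k})^\top,
\]
and let $m_j\doteq\E\xi^j$. By the binomial formula, for every $z$,
\begin{equation}\label{eq:conf}
\E\,\psi(z+\xi)=\C\,\psi(z),\qquad
\C_{ij}\doteq\begin{cases}\binom ij m_{i-j}&\text{if }0\le j\le i\le 2k,\\0&\text{otherwise.}\end{cases}
\end{equation}
We call $\C$ the \emph{confusion matrix} of the noise. As in classification, it maps the encoding of the clean label to the expected encoding of the observed one. Here it is triangular with unit diagonal, so it is always invertible.

The learner may not know $\C$. A \emph{guess} is a sequence $\widehat m_0=1,\widehat m_1,\dots,\widehat m_{2k}$ with $|\widehat m_j|\le\sigma^j$, and $\hC$ is the matrix built from it as in~\eqref{eq:conf}. The guess is \emph{$\eta$-accurate} if $|\widehat m_j-m_j|\le\eta$ for all $j$. The true moments form a $0$-accurate guess.

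\subsection{Problem: Prediction under an Arbitrary Design}

Given $k$, $\sigma$ and $\eps,\delta\in(0,1)$, we want a predictor $h:\R^d\to[-1,1]$ whose risk
\[
R(h)\doteq\E\big(h(X)-f(X)\big)^2
\]
is at most $\eps$ with probability at least $1-\delta$. An algorithm that achieves this is said to \emph{learn} $f$. The predictor need not be max-affine, but it must be computable within the time allowed for learning. Time counts arithmetic operations and comparisons. We abbreviate
\[
K\doteq 2k\sigma/\eps .
\]
Constants hidden in $O(\cdot)$ are absolute unless a subscript says otherwise.

\section{\ump: Unconfused Moment Perceptron}\label{sec:ump}

\subsection{Main Results and Outline of the Argument}

\begin{theorem}\label{thm:ball}
Under Assumptions~\ref{a:noise} and~\ref{a:ball}, $f$ can be learned from $K^{O(k)}\log(2/\delta)$ examples. The running time is $d\,K^{O(k)}\log^2(2/\delta)$ if the noise is Gaussian or if $m_2,\dots,m_{2k}$ are known. It is $d\,K^{O(k^2)}\log^2(2/\delta)$ in general.
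\end{theorem}

\begin{theorem}\label{thm:free}
Suppose that Assumptions~\ref{a:noise} and~\ref{a:scale} hold and that the coordinates of $X$ are rationals of at most $b$ bits. Then $f$ can be learned from $(dK)^{O(k)}\log(2/\delta)$ examples. The running time is $(dK)^{O(k)}\mathrm{poly}(b,\log(2/\delta))$ if the noise is Gaussian or if $m_2,\dots,m_{2k}$ are known. It is $(dK)^{O(k^2)}\mathrm{poly}(b,\log(2/\delta))$ in general.
\end{theorem}

Both theorems rest on Algorithm~\ref{alg:ump}. Given a feature map $\phi$ on $\R^d$, put
\[
\Phi(x,z)\doteq\phi(x)\,\psi(z)^\top .
\]
The algorithm keeps a matrix $W$, gives each candidate value $z$ the score $\ip{W}{\Phi(x,z)}$, and predicts the value with the highest score. This is the multiclass Perceptron with joint features \citep{col02}, except for the label used in step~\ref{st:label}.

\begin{algorithm}[ht]
\caption{\ump: Unconfused Moment Perceptron}\label{alg:ump}
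\begin{algorithmic}[1]
\REQUIRE a perfect square $n$, examples $(x_t,y_t)_{t\le n}$, a feature map $\phi$, a guess $\hC$
\ENSURE predictors $h_1,\dots,h_n$
\STATE $W_1\leftarrow0$ and $\mathcal Z\leftarrow\{j/\sqrt n:\ j\in\mathbb Z,\ |j|\le\sqrt n\}$
\FOR{$t=1,\dots,n$}
\STATE define $h_t(x)\doteq\argmax_{z\in\mathcal Z}\ip{W_t}{\Phi(x,z)}$, taking the smallest $z$ in case of a tie
\STATE compute the unconfused label $\widetilde\psi_t\leftarrow\hC^{-1}\psi(y_t)$\label{st:label}
\STATE $W_{t+1}\leftarrow W_t+\phi(x_t)\big(\widetilde\psi_t-\psi(h_t(x_t))\big)^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis has three parts. First, $\widetilde\psi_t$ estimates $\psi(f(x_t))$, so each update is on average the one that a clean label would produce. Second, there is a score that is almost maximized at $z=f(x)$, and that has degree $2k$ in $(x,z)$ \emph{whatever the accuracy}. Higher accuracy only increases its coefficients, and does so polynomially. This is the gain over approximating $f$ itself by a polynomial, whose degree has to grow with $1/\eps$. Third, a Block--Novikoff argument turns these two facts into an error bound.

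\subsection{$\widetilde\psi_t$ is Almost an Unbiased Estimate of the Clean Label}

\begin{proposition}\label{p:label}
Let $G\doteq(8k\sigma)^{2k}$. For every $\eta$-accurate guess and all $z,z'\in[-1,1]$,
\[
\E\big\|\hC^{-1}\psi(z+\xi)-\psi(z')\big\|^2\le G^2,
\qquad
\big\|\E\,\hC^{-1}\psi(z+\xi)-\psi(z)\big\|\le\eta G .
\]
\end{proposition}

\begin{proof}
Lower triangular matrices with entries $\binom ij c_{i-j}$ multiply like the truncated series $\sum_{l\le 2k}c_lt^l/l!$. Hence $\hC^{-1}$ has this form, with $c_0=1$ and
\[
\frac{c_l}{l!}=-\sum_{j=1}^l\frac{\widehat m_j}{j!}\,\frac{c_{l-j}}{(l-j)!}\qquad(l\ge1).
\]
Since $\sum_{j=1}^l\sigma^j(2\sigma)^{l-j}\le(2\sigma)^l$, induction gives $|c_l|\le l!\,(2\sigma)^l$. Therefore
\begin{equation}\label{eq:inv}
|(\hC^{-1})_{ij}|\le\frac{i!}{j!}(2\sigma)^{i-j}\le(4k\sigma)^{i-j}\qquad(0\le j\le i\le2k).
\end{equation}
Coordinate $i$ of $\hC^{-1}\psi(y)$ is thus at most $(4k\sigma+|y|)^i$ in absolute value. For $y=z+\xi$, Minkowski's inequality in $L^{4k}$ bounds its $L^2$ norm by $(4k\sigma+1+\sigma)^i\le(6k\sigma)^i$. Coordinate $0$ of $\hC^{-1}\psi(z+\xi)-\psi(z')$ vanishes, so the $L^2$ norm of this vector is at most
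\[
\sum_{i=1}^{2k}\big((6k\sigma)^i+1\big)\le\sum_{i=1}^{2k}(7k\sigma)^i\le(7k\sigma+1)^{2k}\le G .
\]

By~\eqref{eq:conf}, the bias equals $\hC^{-1}(\C-\hC)\psi(z)$. Coordinate $j$ of $(\C-\hC)\psi(z)$ is at most $\eta2^j$ in absolute value. By~\eqref{eq:inv}, coordinate $i$ of the bias is then at most $\eta(4k\sigma+2)^i\le\eta(6k\sigma)^i$. These bounds sum to at most $\eta G$.
\end{proof}

\subsection{$f(x)$ Almost Maximizes a Score of Degree $2k$}

Write $\ell_q\doteq\ip{w_q}{x}$ and define
\[
P(x,z)\doteq\prod_{q=1}^k(z-\ell_q)=\sum_{j=0}^kp_j(x)z^j,
\qquad
s(x)\doteq3^{-k}P(x,2).
\]
The functions $p_0,\dots,p_k$ and $s$ are polynomials of degree at most $k$ in $x$.

\begin{proposition}\label{p:margin}
Fix $x$ with $|f(x)|\le1$, and $\alpha\in(0,1]$. Let $c$ be either $1$ or $s(x)$, and set
\[
T(z)\doteq c^2z-2\alpha^{1-2k}P(x,z)^2 .
\]
Then
\begin{equation}\label{eq:margin}
T(f(x))-T(z)\ge c^2\big(|z-f(x)|-2\alpha\big)\qquad\text{for all }z\in[-1,1].
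\end{equation}
Moreover, $s(x)>0$ and $|p_j(x)|\le6^ks(x)$ for all $j$.
\end{proposition}

\begin{proof}
Write $f$ for $f(x)$. Every $\ell_q$ is at most $f\le1$, so $2-\ell_q\ge1$ and $1+|\ell_q|\le2(2-\ell_q)$. This gives $s(x)>0$ and
$|p_j(x)|\le\prod_q(1+|\ell_q|)\le2^kP(x,2)=6^ks(x)$.

For $z\in[f,1]$ we have $z-\ell_q\ge z-f\ge0$, and also
\[
\frac{z-\ell_q}{2-\ell_q}=1-\frac{2-z}{2-\ell_q}\ge1-\frac{2-z}{2-f}=\frac{z-f}{2-f}\ge\frac{z-f}3 .
\]
Taking products over $q$ shows that, for both choices of $c$,
\begin{equation}\label{eq:growth}
P(x,z)\ge c\,(z-f)^k\qquad(f\le z\le1).
\end{equation}
Since $P(x,f)=0$,
\[
T(f)-T(z)=c^2(f-z)+2\alpha^{1-2k}P(x,z)^2 .
\]
If $z\le f$, this is at least $c^2|z-f|$. If $z=f+r$ with $r>0$, it is at least $c^2(2\alpha^{1-2k}r^{2k}-r)$ by~\eqref{eq:growth}. The last bracket is at least $r$ when $r\ge\alpha$, and at least $-r\ge r-2\alpha$ when $r<\alpha$.
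\end{proof}

The two terms of the score have separate roles. The linear term penalizes predictions below $f(x)$. The square penalizes predictions above $f(x)$, because $P(x,\cdot)$ has no root there. No separation between the pieces is needed, and the learner never has to identify them.

\subsection{Convergence}

We analyze \ump\ in an online protocol. The point $x_t$ may depend on the past in any way, subject to $|f(x_t)|\le1$. The response is $y_t=f(x_t)+\xi_t$, where $\xi_t$ is a copy of $\xi$ independent of $x_t$ and of the past. We call a guess \emph{good} if it is $1/(2\sqrt n)$-accurate.

\begin{proposition}\label{p:nov}
Suppose that the guess is good and that $\|\phi(x_t)\|\le\kappa$ for all $t$. Then, for every fixed matrix $W^*$,
\[
\frac1n\sum_{t=1}^n\E\,\ip{W^*}{\Phi(x_t,f(x_t))-\Phi(x_t,h_t(x_t))}\le\frac{3\kappa G\,\|W^*\|}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let $U_t\doteq W_{t+1}-W_t$ be the actual update, let $\Delta_t\doteq\Phi(x_t,f(x_t))-\Phi(x_t,h_t(x_t))$ be the clean one, and put $\beta\doteq\kappa G/(2\sqrt n)$. Write $\E_t$ for the expectation given $x_t$ and the past. By Proposition~\ref{p:label},
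\begin{equation}\label{eq:upd}
\E_t\|U_t\|^2\le\kappa^2G^2,\qquad\|\E_tU_t-\Delta_t\|\le\beta .
\end{equation}

Choose $z_t\in\mathcal Z$ within $1/(2\sqrt n)$ of $f(x_t)$. On $[-1,1]$ the map $\psi$ has Lipschitz constant at most $k(2k+1)\le G$. As $h_t(x_t)$ scores at least as high as $z_t$,
\[
\ip{W_t}{\Delta_t}\le\ip{W_t}{\Phi(x_t,f(x_t))-\Phi(x_t,z_t)}\le\beta\|W_t\| .
\]
With~\eqref{eq:upd}, this gives $\ip{W_t}{\E_tU_t}\le2\beta\|W_t\|$, and so
\[
\E\|W_{t+1}\|^2\le\E\|W_t\|^2+4\beta\,\E\|W_t\|+\kappa^2G^2 .
\]
Let $L^2\doteq\max_{t\le n+1}\E\|W_t\|^2$, which is finite. Summing yields $L^2\le2\kappa G\sqrt n\,L+n\kappa^2G^2$, that is, $L\le(1+\sqrt2)\kappa G\sqrt n$. Using~\eqref{eq:upd} again,
\[
\Big\|\sum_{t=1}^n\E\Delta_t\Big\|\le\|\E W_{n+1}\|+n\beta\le\Big(\frac32+\sqrt2\Big)\kappa G\sqrt n\le3\kappa G\sqrt n .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

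On the unit ball, the last two propositions combine directly.

\begin{proposition}\label{p:online}
Suppose that the guess is good, that $\|w_q\|\le1$ for all $q$, and that $\|x_t\|\le1$ for all $t$. With $\phi(x)\doteq(1,x,x^{\otimes2},\dots,x^{\otimes2k})$, \ump\ runs in time $O(n^2(d+k^2))$ and satisfies
\[
\frac1n\sum_{t=1}^n\E\,|h_t(x_t)-f(x_t)|\le192\,k\sigma\,n^{-1/(4k)} .
\]
\end{proposition}

\begin{proof}
Put $\alpha\doteq64k\sigma n^{-1/(4k)}$. The claimed bound is $3\alpha$, and it is trivial if $\alpha>1$. Assume $\alpha\le1$.

Expanding the $2k$ factors of $P(x,z)^2$ gives $4^k$ terms of the form $\pm z^{2k-j}\ip{w_{q_1}\otimes\dots\otimes w_{q_j}}{x^{\otimes j}}$. Each is the inner product of $\Phi(x,z)$ with a matrix of norm at most $1$. Hence
\[
z-2\alpha^{1-2k}P(x,z)^2=\ip{W^*}{\Phi(x,z)},\qquad\|W^*\|\le3\cdot4^k\alpha^{1-2k}.
\]
Apply Proposition~\ref{p:margin} with $c=1$ and Proposition~\ref{p:nov} with $\kappa=\sqrt{2k+1}$. The average error is at most
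\[
2\alpha+9\alpha\sqrt{2k+1}\,\frac{(16k\sigma/\alpha)^{2k}}{\sqrt n}
=2\alpha+\frac{9\sqrt{2k+1}}{16^k}\,\alpha\le3\alpha .
\]

The matrix $W_t$ need not be formed, since
\[
\ip{W_t}{\Phi(x,z)}=\Big\langle\sum_{i<t}\Big(\sum_{j=0}^{2k}\ip{x_i}{x}^j\Big)\big(\widetilde\psi_i-\psi(h_i(x_i))\big),\ \psi(z)\Big\rangle .
\]
One evaluation of $h_t$ therefore costs $O(n(d+k))$. Each $\widetilde\psi_t$ costs $O(k^2)$ by forward substitution.
\end{proof}

\subsection{Selecting a Predictor and a Guess}\label{sec:select}

It remains to find a good guess and to choose among the predictors $h_t$. We try every guess in a finite \emph{list of guesses} that contains a good one, defined as follows.
\begin{itemize}
\item If the moments are known, the list consists of the true moments.
\item If the noise is Gaussian, its moments of order at most $2k$ are nonnegative and nondecreasing functions of the variance, with Lipschitz constant $(2k\sigma)^{O(k)}$ on $[0,\sigma^2]$. Rounding the variance down to a grid of $(2k\sigma)^{O(k)}\sqrt n$ points gives a good guess.
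\item In general, we let each $\widehat m_j$ range over the multiples of $1/\sqrt n$ in $[-\sigma^j,\sigma^j]$. This gives at most $(3\sigma^{2k}\sqrt n)^{2k}$ guesses.
\end{itemize}
The resulting predictors can be compared without knowing $\C$.

\begin{proposition}\label{p:select}
Given $N$ predictors with values in $[-1,1]$, $O(\sigma^2\eps^{-2}\log(2N/\delta))$ fresh examples suffice to select one whose risk is within $\eps/2$ of the smallest, with probability at least $1-\delta/2$.
\end{proposition}

\begin{proof}
The variable $h(X)^2-2h(X)Y$ has mean $R(h)-\E f(X)^2$ and $L^2$ norm at most $3+2\sigma$. By Chebyshev's inequality, an average of $O(\sigma^2/\eps^2)$ copies is within $\eps/4$ of this mean with probability at least $3/4$. The median of $O(\log(2N/\delta))$ such averages fails to be so with probability at most $\delta/(2N)$. Select the predictor with the smallest median.
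\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Take $n\doteq\lceil1536k\sigma/\eps\rceil^{4k}$ and run \ump\ on independent examples. The point $x_t$ is independent of $h_t$, and $(h_t-f)^2\le2|h_t-f|$. For a good guess, Proposition~\ref{p:online} therefore gives $\frac1n\sum_t\E R(h_t)\le\eps/4$. By Markov's inequality, some $h_t$ has risk at most $\eps/2$ with probability at least $1/2$.

Draw $\lceil\log_2(2/\delta)\rceil$ independent samples of size $n$, and run \ump\ on each of them with every guess in the list. All guesses share the same samples. With probability at least $1-\delta/2$, one of the resulting predictors has risk at most $\eps/2$. Proposition~\ref{p:select} then finds one with risk at most $\eps$. The resource bounds follow because $n=K^{O(k)}$ and the list has $1$, $K^{O(k)}$ or $K^{O(k^2)}$ entries.
\end{proof}

Theorem~\ref{thm:ball} also covers the unbounded designs usual in statistics. Suppose that $\|w_q\|\le1$ and $\E\|X\|^4\le M$ for a known $M\ge1$, and put $B\doteq\sqrt{2M/\eps}$. Predicting $0$ when $\|X\|>B$ adds at most $M/B^2=\eps/2$ to the risk, and this event has probability at most $1/4$. We divide the remaining examples by $B$ and apply the theorem with accuracy $\eps/(2B^2)$.

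\section{Learning without Norm Bounds}\label{sec:free}

Under Assumption~\ref{a:scale} alone, an inactive piece may take very large negative values, whose order of magnitude varies from point to point. We follow the plan that \citet{bfkv98} and \citet{dkt21} use for noisy halfspaces without a margin: rescale the data, learn on a noticeable part of the distribution, and repeat on the rest. The additional difficulty here is that \ump\ will be accurate only under a weighting that depends on the unknown $f$. We will need to find an explicit weighting that does as well.

\subsection{Rescaling the Features}

Let $v(x)\in\R^D$ list the monomials of degree at most $k$ in $x$, where $D\doteq\binom{d+k}{k}\le(d+1)^k$. The constant monomial is included, so $v(x)\ne0$. For a subspace $V\subseteq\R^D$ and an invertible linear map $A:V\to V$, define
\[
\big(\lambda(x),u(x)\big)\doteq
\begin{cases}
\big(1/\|Av(x)\|,\ Av(x)/\|Av(x)\|\big)&\text{if }v(x)\in V,\\
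(0,0)&\text{otherwise.}
\end{cases}
\]

\begin{proposition}[\citealp{dkt21}]\label{p:forster}
From $\mathrm{poly}(D)\log(2/\delta)$ draws of $X$, and in time $\mathrm{poly}(D,b,\log(2/\delta))$, one can compute $V\neq\{0\}$ and $A$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:iso}
\E\ip{e}{u(X)}^2\ge\frac{\|e\|^2}{4D}\qquad\text{for all }e\in V .
\end{equation}
\end{proposition}

Appendix~\ref{app:forster} derives this form from the published statement. A polynomial $p$ of degree at most $k$ is a linear function of $v(x)$, hence of $Av(x)$ when $v(x)\in V$. So there is a vector $\bar p\in V$ with
\begin{equation}\label{eq:bar}
\lambda(x)p(x)=\ip{\bar p}{u(x)}\ \text{ for all }x,
\qquad
\|\bar p\|^2\le4D\,\E\big[\lambda(X)^2p(X)^2\big],
\end{equation}
where the inequality is~\eqref{eq:iso}.

\subsection{\ump\ is Accurate on a Part of the Data that Can Be Found}

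For $\alpha\in(0,1)$, we now take
\begin{equation}\label{eq:n}
n\doteq\big\lceil36\,DG\cdot144^k\alpha^{-2k}\big\rceil^2 .
\end{equation}
We write $\E_\mu$ for the expectation over a fresh $X\sim\mu$, and omit the argument $X$.

\begin{proposition}\label{p:stage}
Given a good guess, one can compute functions $h:\R^d\to[-1,1]$ and $g:\R^d\to[0,1]$ such that, with probability at least $1-\delta$,
\[
\E_\mu g\ge\frac1{4D},\qquad\E_\mu\big[g\,(h-f)^2\big]\le13\alpha\,\E_\mu g .
\]
This takes $\mathrm{poly}(n)\log(2/\delta)$ examples and time $\mathrm{poly}(n,b,\log(2/\delta))$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{p:forster} with failure probability $\delta/3$, and assume~\eqref{eq:iso}. Steps 1 and 3 below each use fresh examples and fail with probability at most $\delta/3$.

\emph{Step 1: accuracy under an unknown weight.}
Let $\nu^2\doteq\E_\mu[\lambda^2s^2]=\E_\mu\ip{\bar s}{u}^2$. This number is finite. It is positive because $s>0$ almost surely and, by~\eqref{eq:iso}, $\lambda>0$ with positive probability. The weight $\omega\doteq\lambda^2s^2/\nu^2$ has mean $1$. By~\eqref{eq:bar} and the last claim of Proposition~\ref{p:margin},
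\begin{equation}\label{eq:norms}
\|\bar s\|^2\le4D\nu^2,\qquad\|\bar p_j\|^2\le4D\cdot36^k\nu^2 .
\end{equation}
Run \ump\ with $\phi\doteq u\otimes u$, so that $\kappa=1$. Consider the score
\[
\frac{\lambda^2}{\nu^2}\big(s^2z-2\alpha^{1-2k}P^2\big)
=\frac1{\nu^2}\Big(\ip{\bar s}{u}^2z-2\alpha^{1-2k}\sum_{i,j=0}^k\ip{\bar p_i}{u}\ip{\bar p_j}{u}z^{i+j}\Big).
\]
It equals $\ip{W^*}{\Phi(x,z)}$ for a matrix $W^*$ which, by~\eqref{eq:norms} and $(k+1)^2\le4^k$, satisfies
\[
\|W^*\|\le4D\big(1+2\alpha^{1-2k}(k+1)^236^k\big)\le12D\cdot144^k\alpha^{1-2k}.
\]
Multiply~\eqref{eq:margin}, with $c=s(x)$, by $\lambda(x)^2/\nu^2$. Then Proposition~\ref{p:nov} and~\eqref{eq:n} give
\[
\frac1n\sum_{t=1}^n\E\,\E_\mu\big[\omega\,|h_t-f|\big]\le2\alpha+\frac{3G\|W^*\|}{\sqrt n}\le3\alpha .
\]
By Markov's inequality and $|h_t-f|\le2$, with probability at least $1/2$ some $h\in\{h_1,\dots,h_n\}$ satisfies
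\begin{equation}\label{eq:goodh}
\E_\mu\big[\omega\,(h-f)^2\big]\le12\alpha .
\end{equation}
Let $\mathcal H$ collect the predictors of $\lceil\log_2(3/\delta)\rceil$ independent runs. Except with probability $\delta/3$, it contains such an $h$.

\emph{Step 2: the weight gives a negative direction.}
For $h\in\mathcal H$, define
\[
M_h\doteq\E_\mu\big[\big((h-f)^2-13\alpha\big)uu^\top\big],\qquad\tau\doteq\frac{\alpha}{16D}.
\]
If $h$ satisfies~\eqref{eq:goodh}, then by~\eqref{eq:norms}
\begin{equation}\label{eq:neg}
\bar s^\top M_h\bar s=\nu^2\big(\E_\mu[\omega(h-f)^2]-13\alpha\big)\le-\alpha\nu^2\le-4\tau\|\bar s\|^2 .
\end{equation}

\emph{Step 3: a negative direction gives a weight.}
The observable matrix
\[
\big((Y-h(X))^2-\widehat m_2-13\alpha\big)\,u(X)u(X)^\top
\]
has mean $M_h+(m_2-\widehat m_2)\E_\mu[uu^\top]$, which is within $1/(2\sqrt n)\le\tau/2$ of $M_h$. Its entries have second moments $O(\sigma^4)$. Estimate each entry of its mean to within $\tau/(2D)$ by a median of averages, as in Proposition~\ref{p:select}. Except with probability $\delta/3$, this gives symmetric matrices with $\|\widehat M_h-M_h\|\le\tau$ for all $h\in\mathcal H$. It takes $O(\sigma^4D^2\tau^{-2}\log(D|\mathcal H|/\delta))$ examples.

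By symmetric Gaussian elimination in a basis of $V$, look for $h\in\mathcal H$ and $e\in V$ with $e^\top(\widehat M_h+2\tau I)e<0$. Such a pair exists by~\eqref{eq:neg}, since $\bar s\ne0$. Any such pair satisfies $e^\top M_he<0$. Return $h$ and
\[
g(x)\doteq\ip{e}{u(x)}^2/\|e\|^2\in[0,1].
\]
The first claimed inequality is~\eqref{eq:iso}, and the second follows from $e^\top M_he<0$. The resource bounds hold because $D$, $k$, $\sigma$ and $1/\tau$ are all at most $n$.
\end{proof}

\subsection{Covering the Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Set $\alpha\doteq\eps/32$ and $J\doteq\lceil4D\ln(1/\alpha)\rceil$. Suppose first that we hold a good guess. We maintain a function $\rho_j:\R^d\to[0,1]$, the share of each point that is not yet covered, starting from $\rho_1\equiv1$.

At stage $j=1,\dots,J$, estimate $\E\rho_j(X)$ to within $\alpha$, and stop if the estimate is at most $2\alpha$. Otherwise $\E\rho_j(X)\ge\alpha$. Draw examples and keep each one with probability $\rho_j(X)$. The kept covariates have law $\mu_j\propto\rho_j\,\mu$. The selection does not look at the noise, so Assumptions~\ref{a:noise} and~\ref{a:scale} still hold. Apply Proposition~\ref{p:stage} to $\mu_j$, call its output $(h^{(j)},g_j)$, and set $\rho_{j+1}\doteq\rho_j(1-g_j)$.

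We allow each stage a failure probability of $\delta/(2J)$. By a Chernoff bound, the number of draws in a stage can be capped at $\mathrm{poly}(n)\log(2J/\delta)/\alpha$. If a cap is reached or a search fails, we output the zero predictor. Assume now that no stage fails.

Each completed stage multiplies $\E\rho_j(X)$ by at most $1-1/(4D)$. Hence the last function $\rho$ satisfies $\E\rho(X)\le3\alpha$, whether we stopped early or completed all $J$ stages. Output
\[
H\doteq\sum_j\rho_jg_j\,h^{(j)},
\]
the sum being over completed stages. At every point, the numbers $\rho_jg_j$ and $\rho$ are nonnegative and sum to $1$. So $H$ takes values in $[-1,1]$, and convexity of the square gives
\[
R(H)\le\sum_j\E\big[\rho_jg_j(h^{(j)}-f)^2\big]+\E[\rho f^2]
\le13\alpha\sum_j\E[\rho_jg_j]+3\alpha\le16\alpha=\frac\eps2 .
\]

Finally, run this procedure for every guess in the list of Section~\ref{sec:select}, with $n$ as in~\eqref{eq:n}. All runs read the same stream of examples and obey the same caps. With probability at least $1-\delta/2$, the run with a good guess returns a predictor of risk at most $\eps/2$, and Proposition~\ref{p:select} completes the proof. The resource bounds follow because $n$ and $J$ are $(dK)^{O(k)}$, and the list has $1$, $(dK)^{O(k)}$ or $(dK)^{O(k^2)}$ entries.
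\end{proof}

\section{Consequences and Limits}\label{sec:cons}

\subsection{Convex Networks and Largest Eigenvalues}

A feedforward ReLU network with a linear output is \emph{input convex} if every edge leaving a ReLU has a nonnegative weight \citep{axk17}. Positive combinations of ReLUs are the simplest case. We also consider spectrahedral regression \citep{oc23}, where $f(x)$ is the largest eigenvalue of $\sum_ix_iB_i$ for unknown symmetric matrices $B_i$.

\begin{corollary}\label{cor:nets}
Theorem~\ref{thm:free} holds in each of the following cases:
\begin{enumerate}
\item $f$ is an input convex network with $r$ ReLUs, of any depth and with weights of any magnitude, and $k=2^r$;
\item $f(x)$ is the largest eigenvalue of $\sum_ix_iB_i$, with $B_i$ symmetric of size $k\times k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, replace each ReLU by either the zero map or the identity. This gives $2^r$ affine functions. By induction along the network, each is at most $f$, because a replacement can only lower the output of a unit and the outgoing weights are nonnegative. At any $x$, the choice that matches the actual activations gives equality. So $f$ is their maximum.

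In the second case, take $P(x,z)\doteq\det(zI-\sum_ix_iB_i)$ and let $\ell_1,\dots,\ell_k$ be the eigenvalues. The proof of Theorem~\ref{thm:free} uses only two properties of $P$: its coefficients $p_j$ have degree at most $k$ in $x$, and $P(x,z)=\prod_q(z-\ell_q)$ with real $\ell_q$ whose maximum is $f(x)$. Both hold here.
\end{proof}

In particular, a sum of a fixed number of ReLUs can be predicted in time polynomial in $d$ and $1/\eps$. The exponential lower bound of \citet{gkmr21} for such sums is thus due to the form required of the output.

\subsection{The Exponent Must Grow Linearly with $k$}

A statistical query of tolerance $\tau$ asks for $\E F(X,Y)$ to within $\tau$, for a function $F$ with values in $[-1,1]$. We reduce from sparse parities. Parities are a standard source of such bounds \citep{bfjkmr94,gkkt17}, and \citet{tie24} uses a similar quadratic lifting for intersections of halfspaces.

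\begin{theorem}\label{thm:lower}
Fix $k\ge2$. There are arbitrarily small $\eps$, and families of instances satisfying Assumption~\ref{a:ball} with $d\le1/\eps$, for which the following hold.
\begin{enumerate}
\item For any known noise law, a statistical query algorithm that attains risk $\eps$ must make $\Omega_k(\eps^{-(k-1)/3})$ queries or use tolerance $O_k(\eps^{(k-1)/3})$.
\item For standard Laplace noise, an algorithm that learns these instances for all $k$ in time $O_k((d/\eps)^{o(k)})$ yields one that learns parities of $r$ out of $N$ uniform bits, for even $r$ and flip probability $1/4$, to error $1/4$ in time $O_r(N^{o(r)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\doteq2k-2$ and let $N$ be large. For $\zeta$ uniform on $\{0,1\}^N$, put
\[
X\doteq\frac{(1,\zeta)\otimes(1,\zeta)}{N+1},
\]
so that $\|X\|\le1$ and $d=(N+1)^2$. Fix $S\subseteq\{1,\dots,N\}$ of size $r$. Let $\theta\doteq\sum_{i\in S}\zeta_i$, and let $\chi\in\{0,1\}$ be the parity of $\theta$. For each of the $k-1$ odd numbers $j\in[1,r-1]$, define
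\[
w_j\doteq r^{-2}\big((1,\mathbf 0)\otimes(1,\mathbf 0)-(-j,\mathbf 1_S)\otimes(-j,\mathbf 1_S)\big),
\]
and take the zero vector as the last piece. Then $\|w_j\|\le(1+j^2+r)/r^2\le1$, and
\[
\ip{w_j}{X}=\gamma\big(1-(\theta-j)^2\big),\qquad\gamma\doteq\frac1{r^2(N+1)} .
\]
This equals $\gamma$ if $\theta=j$ and is at most $0$ otherwise. Hence $f(X)=\gamma\chi$. Take $\eps\doteq\gamma^2/16$, so that $d\le1/\eps=\Theta_k(N^2)$. By Markov's inequality, thresholding a predictor of risk at most $\eps$ at $\gamma/2$ predicts $\chi$ with error at most $1/4$.

For the first claim, averaging over the noise turns a query about $(X,Y)$ into a query about $(\zeta,\chi)$. There are $\Lambda\doteq\binom Nr=\Omega_k(\eps^{-(k-1)})$ pairwise uncorrelated parities. \citet{bfjkmr94} prove that, for large $\Lambda$, learning a class of $\Lambda$ pairwise uncorrelated Boolean functions to error $1/4$ with tolerance at least $\Lambda^{-1/3}$ takes $\Omega(\Lambda^{1/3})$ queries.

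For the second claim, let $\pi_0$ and $\pi_1$ be the densities of $\xi$ and $\gamma+\xi$. Their ratio lies in $[e^{-\gamma},e^\gamma]\subseteq[1/3,3]$, so $\widetilde\pi_i\doteq(3\pi_i-\pi_{1-i})/2$ is a density for $i\in\{0,1\}$. Given a noisy parity label $i$, draw $Y$ from $\widetilde\pi_i$. Conditionally on $\zeta$, the density of $Y$ is $\frac34\widetilde\pi_\chi+\frac14\widetilde\pi_{1-\chi}=\pi_\chi$. Thus $(X,Y)$ follows our model, with $\sigma=4k$. Since $d/\eps=O_k(N^4)$, the claim follows.
\end{proof}

The best algorithms we know of for sparse noisy parities take time $N^{\Omega(r)}$; see \citet{val15}.

\section{Conclusion}

We have shown that max-affine regression with a fixed number of pieces can be solved in polynomial time under every covariate distribution. The value of a max-affine function is, up to a small error, the prediction of a multiclass linear classifier on features of fixed degree. Additive noise acts on these features through an invertible confusion matrix, so the method of \citet{lr13} applies.

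Three questions remain. For a completely unknown noise law, our search over moments puts $O(k^2)$ in the exponent of the running time, while the lower bound is linear in $k$. Our argument also needs the first $2k$ noise moments not to depend on $x$, so it does not cover general heteroscedastic noise or the adversarial labels of \citet{gkkt17}. Finally, Proposition~\ref{p:margin} uses the fact that $f(x)$ is the largest root of $P(x,\cdot)$, and we do not know a substitute for networks with output weights of both signs.

\begin{thebibliography}{99}\small

\bibitem[Amos et~al.(2017)]{axk17}
B.~Amos, L.~Xu, and J.~Z. Kolter. Input convex neural networks. In \emph{ICML}, 2017.

\bibitem[Blum et~al.(1994)]{bfjkmr94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

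\bibitem[Blum et~al.(1998)]{bfkv98}
A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.

\bibitem[Bylander(1994)]{byl94}
T.~Bylander. Learning linear threshold functions in the presence of classification noise. In \emph{COLT}, 1994.

\bibitem[Collins(2002)]{col02}
M.~Collins. Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. In \emph{EMNLP}, 2002.

\bibitem[Crammer and Singer(2003)]{cs03}
K.~Crammer and Y.~Singer. Ultraconservative online algorithms for multiclass problems. \emph{JMLR}, 3, 2003.

\bibitem[Diakonikolas et~al.(2021)]{dkt21}
I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021. arXiv:2107.05582.

\bibitem[Diakonikolas et~al.(2026)]{ddwz26}
I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

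\bibitem[Ghosh et~al.(2020)]{gpgr20}
A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression with universal parameter estimation for small-ball designs. In \emph{ISIT}, 2020.

\bibitem[Ghosh et~al.(2022)]{gpgr22}
A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem[Goel and Klivans(2019)]{gk19}
S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. In \emph{COLT}, 2019.

\bibitem[Goel et~al.(2017)]{gkkt17}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time. In \emph{COLT}, 2017. arXiv:1611.10258.

\bibitem[Goel et~al.(2021)]{gkmr21}
S.~Goel, A.~Klivans, P.~Manurangsi, and D.~Reichman. Tight hardness results for training depth-2 ReLU networks. In \emph{ITCS}, 2021. arXiv:2011.13550.

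\bibitem[Henrion et~al.(2023)]{hkl23}
D.~Henrion, M.~Korda, and J.-B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023.

\bibitem[Hojjatinia et~al.(2019)]{hld19}
S.~Hojjatinia, C.~M. Lagoa, and F.~Dabbene. Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713, 2019.

\bibitem[Kakade et~al.(2011)]{kkks11}
S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NIPS}, 2011.

\bibitem[Kanj and Lee(2026)]{kl26}
H.~Kanj and K.~Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.

\bibitem[Louche and Ralaivola(2013)]{lr13}
U.~Louche and L.~Ralaivola. Unconfused ultraconservative multiclass algorithms. In \emph{ACML}, 2013. arXiv:1403.5115.

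\bibitem[Magnani and Boyd(2009)]{mb09}
A.~Magnani and S.~Boyd. Convex piecewise-linear fitting. \emph{Optimization and Engineering}, 10, 2009.

\bibitem[Marx et~al.(2021)]{mpwhl21}
S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, and J.-B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constructive Approximation}, 54, 2021. arXiv:1904.01833.

\bibitem[O'Reilly and Chandrasekaran(2023)]{oc23}
E.~O'Reilly and V.~Chandrasekaran. Spectrahedral regression. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem[Tiegel(2024)]{tie24}
S.~Tiegel. Improved hardness results for learning intersections of halfspaces. In \emph{COLT}, 2024.

\bibitem[Valiant(2015)]{val15}
G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62, 2015.

\bibitem[Vidal et~al.(2003)]{vsms03}
R.~Vidal, S.~Soatto, Y.~Ma, and S.~Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In \emph{CDC}, 2003.

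\bibitem[Zhou(2026)]{zhou26}
F.~Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

\end{thebibliography}

\appendix

\section{Forster transform from a sample}\label{app:forster}

We use the following published result.

\begin{theorem}[{\citealp[Theorem 1.4]{dkt21}}]\label{thm:dkt}
There is an algorithm that takes a set $S$ of $N$ points of $\mathbb Z^D\setminus\{0\}$ with bit complexity at most $b'$, and $\eta>0$, and runs in time $\mathrm{poly}(N,D,b',\log(1/\eta))$. It returns a nonzero subspace $V$ containing at least a fraction $\dim V/D$ of $S$, and an invertible linear map $A:V\to V$, such that
\[
\frac1{|S\cap V|}\sum_{v\in S\cap V}\frac{(Av)(Av)^\top}{\|Av\|^2}
\]
is within $O(\eta)$ of $I_V/\dim V$ in spectral norm.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{p:forster}]
The argument is that of Proposition~2.4 in the same paper. Draw $x_1,\dots,x_N$, and multiply the vectors $v(x_i)$ by positive integers so that they become integral and distinct. This changes neither their directions nor the subspaces that contain them, and their bit complexity is $\mathrm{poly}(D,b,\log N)$. Apply Theorem~\ref{thm:dkt} with spectral error at most $1/(2D)$. For every unit vector $e\in V$,
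\[
\frac1N\sum_{i=1}^N\ip{e}{u(x_i)}^2\ge\frac{\dim V}{D}\cdot\frac1{2\dim V}=\frac1{2D}.
\]

Let $\Pi$ be the orthogonal projection onto $V$. For $t\in[0,1]$, the event $\ip{e}{u(x)}^2>t$ is the conjunction of two quadratic inequalities in $v=v(x)$:
\[
\|v-\Pi v\|^2\le0\qquad\text{and}\qquad\ip{e}{A\Pi v}^2>t\,\|A\Pi v\|^2 .
\]
As $V$, $A$, $e$ and $t$ vary, these events form a class of VC dimension $O(D^2)$. Take $N=\mathrm{poly}(D)\log(2/\delta)$ large enough. By the VC inequality, with probability at least $1-\delta$, all their empirical frequencies are within $1/(4D)$ of their probabilities. Integrating over $t\in[0,1]$ gives
\[
\E\ip{e}{u(X)}^2\ge\frac1{2D}-\frac1{4D}=\frac1{4D}
\]
for every unit vector $e\in V$, which is~\eqref{eq:iso}.
\end{proof}

\end{document}
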